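# Nearly Minimax Optimal Regret for Every Finite Linear Mixture MDP, with or without a Finite Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning along a single trajectory when the transition kernel of a finite Markov decision process (MDP) lies in a known family, such as the linear mixture family of a given feature map. Existing minimax bounds assume a bounded diameter or bias span, and their lower bounds concern a worst-case feature map. We remove both restrictions. For an arbitrary family, possibly with traps and vanishing transition probabilities, the minimax regret over a geometric horizon of mean $T$ equals the value of an explicit game with at most $|\mathcal S|$ rounds, up to polylogarithmic factors in $T$. Consequently, every linear mixture family has minimax regret $\tilde\Theta(T^\alpha)$ for a rational, computable exponent $\alpha$, and learnability is decidable. Every rational in $[0,1]$ occurs in dimension $d=3$. Under a bounded diameter, $\alpha=1/2$ if the optimal average reward has a kink as a function of the parameter, and $\alpha\le1/4$ otherwise. The value $1/8$ occurs. The exponents also hold for the usual average-reward regret whenever the bias is bounded.

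## 1 INTRODUCTION

An agent in infinite-horizon reinforcement learning (RL) has one trajectory in which to learn an unknown MDP and collect reward. It cannot restart, so the cost of a mistake depends on whether the mistake can be undone. Regret bounds therefore assume some connectivity, usually a bound $D$ on the diameter (Jaksch et al., 2010) or a bound on the bias span (Bartlett and Tewari, 2009).

A standard way to express prior knowledge is the *linear mixture MDP*, whose kernel is linear in an unknown $d$-dimensional parameter. Wu, Zhou and Gu (2022) proved an $\Omega(d\sqrt{DT})$ lower bound for this model and matched it, up to logarithms, for $d\ge D$ and large $T$. They proposed relaxing the diameter assumption, and Chae et al. (2024) replaced it by a span assumption.

These results leave two issues open. First, the lower bound concerns one specially built feature map, whereas a learner is given a particular one. Second, linear structure can make connectivity unnecessary, because shared parameters let the agent learn about a trap without entering it. We therefore ask:

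*Given a feature map, is sublinear regret possible, and what is the best rate?*

**Main contribution.** We answer this question for all finite state and action spaces, up to logarithmic factors in $T$.

- For every family of kernels, the minimax regret is characterized by a game whose length does not depend on $T$. One algorithm is nearly optimal for all families (Theorem 5.1).
- Every linear mixture family, and more generally every semialgebraic family, has a rational and computable regret exponent (Theorem 5.2). Every rational in $[0,1]$ occurs (Theorem 5.3).
- In the bounded-diameter setting of Wu et al., we determine exactly which families have rate $\sqrt T$. All others admit regret $\tilde O(T^{1/4})$ (Theorem 5.4), and one has rate $T^{1/8}$ (Theorem 5.5).

These results concern the growth in $T$ for a fixed family. The constants can be exponential in the size of the MDP, and we do not claim computational efficiency.

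**Technical novelty.** Without connectivity, an event of polynomially small probability can determine the regret. Its probability can also differ by polynomial factors between models that the data do not distinguish. Confidence sets alone cannot account for such events. Our algorithm attaches to each model the probability of reaching the current situation along the *loop-erased* trajectory. For the lower bound, we compare an arbitrary algorithm with a stationary policy through a *harmonic mean of likelihoods*. This comparison is multiplicative, so it preserves arbitrarily rare events.

**Notation.** We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$ and $Pf(x)=\sum_{s'}P(s'|x)f(s')$. Constants in $O,\Omega,\Theta$ may depend on the family. A tilde also hides powers of $\log T$ and additive constants.

## 2 RELATED WORK

**Average-reward MDPs.** Minimax rates for tabular MDPs of bounded span are known (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). Fruit et al. (2018) treat MDPs in which some states are unreachable. Graves and Lai (1997) give asymptotically optimal logarithmic regret at a fixed model, under recurrence conditions. Our least favorable models change with $T$. The closest works on linear mixtures are Wu et al. (2022) and Chae et al. (2024). Our Lemma D.2 uses a stationary form of the total-variance argument of Wu et al.

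**Classification of regret rates.** Finite partial monitoring games have exponents $0,1/2,2/3$ or $1$ (Bartók et al., 2014), and infinite games have a continuum of exponents (Lattimore, 2022). The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021). In these models the environment restarts in every round, so no decision is irreversible.

**Decidability and algebraic methods.** Multiple-environment MDPs are finite families of kernels (Raskin and Sankur, 2014). Chatterjee et al. (2025) decide whether a parity objective can be met with probability tending to one in all environments. We treat continuous families and obtain rates. For partially observable MDPs, related questions are undecidable (Madani et al., 2003).

We borrow three ideas. Deriving rational exponents from semialgebraicity in the discount factor is due to Bewley and Kohlberg (1976). Erasing cycles to reduce an infinite game to a finite one is due to Ehrenfeucht and Mycielski (1979). Lemma A.1 is a standard entrywise perturbation bound (see O'Cinneide, 1993).

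## 3 PRELIMINARIES

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$, and let $\mathcal X=\mathcal S\times\mathcal A$. An *edge* is a pair $e=(x,s')\in\mathcal X\times\mathcal S$. We write $e^+=s'$ and $P(e)=P(s'|x)$.

The learner knows the reward $r:\mathcal X\to[0,1]$, the initial state $s_1$, and a nonempty *family* $\mathcal P$ of kernels containing the true one. An algorithm $\mathfrak A$ maps histories to distributions over actions and may depend on $T$. Internal randomization can always be put in this form.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Definition 3.1.** Given $\phi:\mathcal X\times\mathcal S\to\mathbb R^d$, let $\mathcal B$ be the set of $\theta$ for which $P_\theta(e)=\langle\phi(e),\theta\rangle$ is a kernel. A *linear mixture family* is $\{P_\theta:\theta\in\Theta\}$ for a convex semialgebraic $\Theta\subseteq\mathcal B$.

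Wu et al. intersect $\mathcal B$ with a ball. Their normalization of $\phi$ can be met by rescaling.

**Regret.** For real $T\ge2$, put $\gamma=1-1/T$. The interaction lasts $\tau$ steps, where $\tau$ is independent of everything else and $\Pr(\tau\ge t)=\gamma^{t-1}$. Let $V_P(s)$ be the optimal expected total reward, and let

$$c_P(s,a)=V_P(s)-r(s,a)-\gamma PV_P(s,a)\ge0 .$$

With $x_t=(s_t,a_t)$, telescoping gives

$$\mathrm{Reg}(P,\mathfrak A,s):=V_P(s)-\mathbb E\sum_{t\le\tau}r(x_t)=\mathbb E\sum_{t\le\tau}c_P(x_t)\in[0,T]. \tag{1}$$

For a weight $w:\mathcal P\to[0,1]$, define

$$\mathfrak R(T,w)=\inf_{\mathfrak A}\sup_{P\in\mathcal P}w(P)\,\mathrm{Reg}(P,\mathfrak A,s_1),\qquad \mathfrak R(T)=\mathfrak R(T,1).$$

**Average-reward regret.** Let $V_{P,n}(s)$ be the optimal $n$-step value and let $\rho_P(s)=\lim_nV_{P,n}(s)/n$. The minimax expected regret in the sense of Wu et al. is

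$$\bar{\mathfrak R}(n)=\inf_{\mathfrak A}\sup_{P\in\mathcal P}\Big[n\rho_P(s_1)-\mathbb E\sum_{t\le n}r(x_t)\Big].$$

The family has *bounded bias* if $|V_{P,n}(s)-n\rho_P(s)|\le H$ for some $H$ and all $P,n,s$. This says that the benchmark $n\rho_P(s)$ is accurate for an agent who knows the model. It permits traps.

Suppose $P$ has diameter at most $D$, meaning that each state can be reached from any other in at most $D$ expected steps. We take $D\ge1$. Then $\rho_P$ is constant, and some $h_P:\mathcal S\to[0,D]$ satisfies

$$\Delta_P(s,a):=\rho_P+h_P(s)-r(s,a)-Ph_P(s,a)\ge0,\qquad\min_a\Delta_P(s,a)=0 \tag{2}$$

(Puterman, 1994; Bartlett and Tewari, 2009). Thus a diameter bound gives bounded bias with $H=D$.

## 4 ALGORITHMS

Both of our algorithms work in episodes, which end when a random alarm signals new information.

A *view* is a pair $z=(Q,\eta)$, where $Q$ is any kernel and $\eta:\mathcal X\to(0,1]$. It defines a polytope and a confidence set:

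$$\mathcal K(z)=\Big\{\text{kernels }P:\big|\sqrt{P(e)}-\sqrt{Q(e)}\big|\le\sqrt{\eta(x)}\ \text{ for all }e=(x,s')\Big\},\qquad\mathcal C(z)=\mathcal P\cap\mathcal K(z).$$

An edge $e=(x,s')$ is *rare* if $Q(e)\le4\eta(x)$, and *common* otherwise. Each traversal of $e$ rings the *alarm* with probability $q(e)$, where $q(e)=1$ for rare edges and $q(e)=\eta(x)$ for common edges.

At the start of an episode, the algorithms compute the *empirical view*. Here $Q$ is the empirical kernel of all past data, $N(x)$ is the number of visits to $x$, and

$$\eta(x)=\min\{1,\Lambda/N(x)\},\qquad\Lambda=\log(4S^2AT^2).$$

If $N(x)=0$, then $\eta(x)=1$ and $Q(\cdot|x)$ is uniform. The episode ends at the first alarm.

### 4.1 Arbitrary families

Throughout, a *policy* is deterministic and stationary. For a substochastic kernel $K$, let $G_K^\pi(s,x)$ be the expected number of visits to $x$ under policy $\pi$ from $s$. Given a view, put

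$$K_P(e)=\gamma P(e)(1-q(e)),\qquad G_P^\pi=G^\pi_{K_P}.$$

For an episode that starts at $s$ and follows $\pi$, define

$$\ell_P=\sum_xG_P^\pi(s,x)c_P(x),\qquad p_P(e)=G_P^\pi(s,x)\,\gamma P(e)q(e)\quad\text{for }e=(x,s').$$

These are the episode's expected cost, and the probability that it ends with an alarm on $e$ and the interaction continues. Both depend on $(s,z,\pi)$.

**The game.** A *position* $(s,U,w)$ consists of a state $s$, a set $U\ni s$ of states, and a weight $w$. Its value is

$$\Psi(s,U,w)=\sup_z\min_\pi\max\Big\{\sup_{P\in\mathcal C(z)}w(P)\ell_P,\ \max_{e:\,e^+\notin U}\Psi\big(e^+,U\cup\{e^+\},w_e\big)\Big\}, \tag{3}$$

where $w_e(P)=w(P)\,p_P(e)\,\mathbf 1\{P\in\mathcal C(z)\}$. Empty suprema are zero.

In words, an adversary chooses any view and the learner chooses a policy. The adversary then either collects the episode's cost or moves to a new state. Since $U$ grows, there are at most $S$ rounds. Put $\Psi_T(w)=\Psi(s_1,\{s_1\},w)$.

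> **Algorithm 1 (loop erasure).** Given a weight $w_0$, start with a stack containing $(s_1,\{s_1\},w_0)$. In each episode:
>
> 1. Let $(s,U,w)$ be the top position and $z$ the empirical view.
> 2. Follow a policy attaining the minimum in (3) for this $z$, until the alarm rings on some edge $e$.
> 3. If $e^+\notin U$, push $(e^+,U\cup\{e^+\},w_e)$. Otherwise, pop until the top position has state $e^+$.

Popping restores an earlier weight but discards no data.

### 4.2 Convex families of bounded diameter

Call a distribution $\mu$ on $\mathcal X$ *optimal for $P$* if it is the stationary law of a recurrent class of some policy under $P$, and $\langle\mu,r\rangle=\rho_P$. By (2), such a $\mu$ exists and is supported on $\{\Delta_P=0\}$. Write $\operatorname{ri}$ for relative interior, and let

$$\epsilon(z)=\sup\{\langle\mu,\eta\rangle:\ P\in\operatorname{ri}\mathcal C(z),\ \mu\text{ optimal for }P\}.$$

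> **Algorithm 2 (least explored plausible policy).** In each episode, compute the empirical view $z$. Do the following until the alarm rings, acting arbitrarily if $\mathcal C(z)=\emptyset$.
>
> 1. Choose $P_0\in\operatorname{ri}\mathcal C(z)$ and $\mu_0$ optimal for $P_0$ with $\langle\mu_0,\eta\rangle\ge\epsilon(z)/2$. Let $\pi$ be the policy of $\mu_0$.
> 2. Draw a state $y$ with probability proportional to $\lambda(y)=\sum_x\mu_0(x)\big(P_0(y|x)-K_{P_0}(y|x)\big)$.
> 3. Follow a policy that is fastest to $y$ under $P_0$. On reaching $y$, switch to $\pi$.

## 5 MAIN RESULTS

**Theorem 5.1.** Let $\Gamma=3^{S^2A}A^S(10S)^{2S}$. For every family, every weight $w_0$ and every $T\ge2$,

$$\Gamma^{-S}\,\Psi_T(w_0)\ \le\ \mathfrak R(T,w_0)\ \le\ (13S^4A\Lambda^2)^S\,\Psi_T(w_0)+1 .$$

Algorithm 1 attains the upper bound.

The horizon enters the game only as a real parameter. This gives the classification.

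**Theorem 5.2.** For every semialgebraic family, including every linear mixture family, there are a rational $\alpha\in[0,1]$ and constants $c,C>0$ such that

$$cT^\alpha\le1+\mathfrak R(T)\le CT^\alpha\log^{2S}T\qquad(T\ge2).$$

If the family and the reward are specified by rational data, then $\alpha$ is computable. If the family has bounded bias, then also $\bar{\mathfrak R}(n)=\tilde\Theta(n^\alpha)$.

In particular, $\mathfrak R(T)$ is either linear or polynomially smaller, and one can decide which.

**Remark (instance-dependent bounds).** Let $b(P,T)\ge1$ be semialgebraic and take $w_0=1/b$. The same proof shows that some algorithm has regret $\tilde O(b(P,T))$ simultaneously for all $P$ if and only if $\Psi_T(w_0)$ is bounded in $T$. For rational data, this is also decidable.

**Theorem 5.3.** For every rational $\alpha\in[0,1]$, there is a linear mixture family with $d=3$, three actions, $\Theta=\mathcal B$ and bounded bias whose exponent is $\alpha$. For $\alpha>0$, it satisfies $\bar{\mathfrak R}(n)=\Theta(n^\alpha)$.

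The exponents of linear mixture families are therefore exactly $\mathbb Q\cap[0,1]$.

**Comparison with the $\sqrt T$ bound.** A family of bounded diameter has a *kink* if there are $P,W$ with $P+tW\in\mathcal P$ for $|t|\le1$ such that $t\mapsto\rho_{P+tW}$ is not differentiable at $0$.

**Theorem 5.4.** Let $\mathcal P$ be convex, and let all its members have diameter at most $D$.

1. If $\mathcal P$ has a kink, then $\bar{\mathfrak R}(n)=\tilde\Theta(\sqrt n)$.
2. Otherwise, $\mathfrak R(n)$ and $\bar{\mathfrak R}(n)$ are at most $Cn^{1/4}\log^2n$ for $n\ge2$, where $C$ depends only on $S,A,D$. Algorithm 2 attains these bounds.

Thus no exponent in $(1/4,1/2)$ occurs for a linear mixture family of bounded diameter. The second case cannot be improved to polylogarithmic regret.

**Theorem 5.5.** There is a linear mixture family with $d=5$ and diameter $1$ for which $\bar{\mathfrak R}(n)=\tilde\Theta(n^{1/8})$.

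## 6 CONCLUSION AND FUTURE WORK

Every finite linear mixture family has a rational regret exponent, which a finite game determines without any connectivity assumption. Three questions remain open. The supremum of the exponents below $1/2$ under a bounded diameter lies in $[1/8,1/4]$, and we do not know its value. We do not treat deterministic horizons for families of unbounded bias. Finally, the exact logarithmic factors and the complexity of computing $\alpha$ are unknown.

## A Proof of Theorem 5.1

Fix a view $z$. A row $K(\cdot|x)$ is *admissible* if it equals $\gamma(1-\eta(x))k$, where $k$

- vanishes on rare edges,
- lies in $[Q(e)/4,\,9Q(e)/4]$ on common edges, and
- has total mass in $[1-9S\eta(x),\,1]$.

The admissible rows at $x$ form a convex set. A kernel is admissible if all its rows are. If $P\in\mathcal K(z)$, then $P(e)\le9\eta(x)$ on rare edges and $|\sqrt{P(e)/Q(e)}-1|\le1/2$ on common edges. Hence $K_P$ is admissible.

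We use three lemmas, proved in Appendix F.

**Lemma A.1.** If $K,K'$ are admissible, then $G_K^\pi\le(10S)^{2S}G_{K'}^\pi$ entrywise for every policy $\pi$. The same holds if the rows at one state are replaced by zero in both kernels.

**Lemma A.2.** Let $M=13S^2A\Lambda^2$, and run either algorithm under $P$. Call episode $k$ *bad* if $k>M$ or its view $z$ has $P\notin\mathcal K(z)$. The probability that a bad episode begins by time $\tau$ is at most $1/T$.

**Lemma A.3.** For every algorithm $\mathfrak A$, state $s$ and view $z$, there are a policy $\pi$ and algorithms $(\mathfrak A_x)_{x\in\mathcal X}$ such that, simultaneously for all $P\in\mathcal K(z)$,

$$\ell_P+\sum_{e=(x,s')}p_P(e)\,\mathrm{Reg}(P,\mathfrak A_x,s')\le\Gamma\,\mathrm{Reg}(P,\mathfrak A,s).$$

*Proof of Theorem 5.1.* **Lower bound.** We show by downward induction on $|U|$ that every algorithm satisfies

$$\Psi(s,U,w)\le\Gamma^{S-|U|+1}R,\qquad R:=\sup_Pw(P)\,\mathrm{Reg}(P,\mathfrak A,s).$$

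Given $z$, choose $\pi$ by Lemma A.3. All terms in that lemma are nonnegative. Hence $w(P)\ell_P\le\Gamma R$ on $\mathcal C(z)$, and for every $e=(x,s')$,

$$\sup_Pw_e(P)\,\mathrm{Reg}(P,\mathfrak A_x,s')\le\Gamma R.$$

The induction hypothesis bounds the recursive terms of (3). There are none when $|U|=S$. Taking $U=\{s_1\}$ proves the lower bound.

**Upper bound.** The positions on the stack have distinct states, and the top set $U$ consists of these states. By the choice of $\pi$, a pushed position has value at most that of the position below it. Every position on the stack therefore has value at most $\psi:=\Psi_T(w_0)$.

Fix $P$ with $w_0(P)>0$. Call an episode *good* if it begins by time $\tau$ and neither it nor an earlier episode is bad. This is determined when the episode begins. In a good episode, the top weight satisfies $w(P)>0$ almost surely, and the conditional expected cost is $\ell_P\le\psi/w(P)$.

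Let $Y_j$ be the expected sum of $1/w(P)$ over good episodes that begin with stack height $j$. Then $Y_1\le M/w_0(P)$.

For an edge $e$ with $e^+\notin U$, a good episode pushes the weight $w(P)p_P(e)$ with probability $p_P(e)$. At most $S^2$ edges have $p_P(e)>0$. So the expected reciprocal of the pushed weight, counted as zero when nothing is pushed, is at most $S^2/w(P)$. Each position is on top during at most $M$ good episodes. Hence

$$Y_{j+1}\le MS^2Y_j,\qquad\sum_{j\le S}Y_j\le(MS^2)^S/w_0(P).$$

Good episodes thus cost at most $(MS^2)^S\psi/w_0(P)$ in expectation. By (1), the conditional expected cost from the start of the first bad episode onward is at most $T$. By Lemma A.2, this contributes at most $1$. Multiplying by $w_0(P)\le1$ finishes the proof. ∎

## B Proof of Theorem 5.2

We use two classical facts (Bochnak et al., 1998).

- *Tarski–Seidenberg.* Sets defined by first-order formulas over the ordered field of reals are semialgebraic, and sentences with rational coefficients are decidable.
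- *Puiseux expansion.* A positive semialgebraic function of $T$ is asymptotic to $c_0T^\alpha$ as $T\to\infty$, for some $c_0>0$ and $\alpha\in\mathbb Q$.

**Lemma B.1.** If the bias is bounded by $H$, then $\bar{\mathfrak R}(n)\le3\mathfrak R(n)+9H$ for $n\ge2$, and $\mathfrak R(T)\le\bar{\mathfrak R}(n)+2H+1$ for $n\ge T\log T$. Both inequalities also hold for each fixed algorithm.

*Proof of Theorem 5.2.* The function $V_P$ is the unique solution of the discounted Bellman equation, so $c_P$ is semialgebraic in $(P,T)$. The relation $P\in\mathcal C(z)$ and the alarm probabilities are semialgebraic, and $G_P^\pi$ is obtained by matrix inversion. Hence $\ell_P$ and $p_P(e)$ are semialgebraic in $(P,T,z)$.

Unroll (3). Each weight is a product of fewer than $S$ factors $p_P(e_i)\mathbf 1\{P\in\mathcal C(z_i)\}$. So $\Psi_T(1)$ is built from semialgebraic functions by a number of operations independent of $T$. Each operation is a finite minimum, a finite maximum, or a supremum over a semialgebraic set. All values lie in $[0,T]$.

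By Tarski–Seidenberg, $T\mapsto1+\Psi_T(1)$ is semialgebraic. It is therefore $\Theta(T^\alpha)$ for a rational $\alpha\in[0,1]$. Theorem 5.1 gives the displayed bounds, and Lemma B.1 gives the claim for $\bar{\mathfrak R}$.

To compute $\alpha$, enumerate the rationals $\beta\in[0,1]$ and decide for each the sentence

$$\exists C>0\ \ \forall T\ge2:\quad C^{-1}T^\beta\le1+\Psi_T(1)\le CT^\beta .$$

It holds exactly when $\beta=\alpha$. ∎

## C Proof of Theorem 5.3

### C.1 Construction

Write $\alpha=j/(j+k)$ with integers $j,k\ge1$, and choose an odd $m\ge2k/j$. Let $\theta=(\theta_0,u,v)$. We use three kinds of transition:

- deterministic moves, with probability $\theta_0$;
- *coins*, which succeed with probability $v$ and fail with probability $\theta_0-v$;
- *signs*, which equal $\pm1$ with probability $(\theta_0\pm u)/2$.

Thus $\mathcal B=\{1\}\times[-1,1]\times[0,1]$. Actions matter only at $s_1$, where there are three.

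- **Probe** tosses up to $j$ coins and returns to $s_1$ at the first failure. After $j$ successes it draws one sign, displays it in the state, and returns to $s_1$.
- **Commit to $\sigma\in\{\pm1\}$** tosses up to $k$ coins. A failure leads to an absorbing state of reward $1/2$. After $k$ successes it draws $m$ signs. It is then absorbed with reward $1$ if their product is $\sigma$, and with reward $0$ otherwise.

All other rewards are zero. Committing to $\sigma$ has gain $(1+\sigma v^ku^m)/2$, so $\rho:=\rho_P(s_1)=(1+v^k|u|^m)/2$. The bias is bounded, because $r(s,a)\le\rho_P(s)$ everywhere and an optimal commitment is absorbed within a bounded number of steps.

Let $\zeta$ be the commitment time, capped at $n$. The $n$-step regret equals

$$\mathbb E\big[\zeta\rho+(n-\zeta)v^k|u|^m\mathbf 1\{\sigma u<0\}\big]+O(1). \tag{4}$$

### C.2 Matching bounds

Put $n_1=\lfloor n^\alpha\rfloor$.

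**Upper bound.** Probe $n_1$ times and commit to the majority of the observed signs. With $y=v^ju^2$, Chernoff's method bounds the error probability by

$$\big(1-v^j+v^j\sqrt{1-u^2}\big)^{n_1}\le e^{-n_1y/2}.$$

Since $v^k|u|^m\le y^{k/j}$, expression (4) is $O(n_1+n\,n_1^{-k/j})=O(n^\alpha)$.

**Lower bound.** Take $v=n^{-1/(j+k)}/2$ and $u=\pm1$. Couple the two models by sharing the coins and the algorithm's randomness. With probability at least $1-n_1v^j\ge1/2$, none of the first $n_1$ probes draws a sign. On this event, either $\zeta>n_1$ in both models, or both make the same commitment by time $n_1$, and it is wrong in one of them. The two regrets sum to at least

$$\tfrac12\min\{n_1,(n-n_1)v^k\}-O(1)=\Omega(n^\alpha).$$

For $\alpha=1$, replace the probe by a self-loop and take $v=1$, $u=\pm1$. For $\alpha=0$, make the reward constant. ∎

## D Proof of Theorem 5.4

Here $C$ denotes constants depending only on $S,A,D$. Along a segment $P_t=P_0+tW$ in $\mathcal P$, write $\rho(t),h_t,\Delta_t$ for the objects in (2).

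**Lemma D.1.** On an open segment, the recurrent classes of each policy do not depend on $t$, and $\rho$ is the maximum of their finitely many smooth gains. The segment is a union of at most $C$ relatively closed intervals, on each of which a single class is optimal. If $\rho$ is differentiable at $t$, then $\rho'(t)=\langle\mu,Wh_t\rangle$ for every $\mu$ optimal for $P_t$.

**Lemma D.2.** Suppose $\mathcal P$ has no kink. If $P_0\in\operatorname{ri}\mathcal C(z)$ and $\mu_0$ is optimal for $P_0$, then

$$\langle\mu_0,\Delta_P\rangle\le C\epsilon(z)^{3/4}\qquad\text{for all }P\in\mathcal C(z).$$

*Proof of part 1.* UCRL2 has expected regret $\tilde O(DS\sqrt{An})$ (Jaksch et al., 2010), which gives the upper bound.

For the lower bound, place the kink at $t=0$. By Lemma D.1, the right derivative of $\rho$ exceeds the left derivative. So for some $\kappa>0$ and all small $t>0$,

$$\rho(t)+\rho(-t)-2\rho(0)\ge\kappa t.$$

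Let $Z=\sum_{i\le n}Wh_0(x_i)$, so that $|Z|\le nD$. Summing (2) for $P_0$ along a trajectory of $P_{\pm t}$ gives

$$\mathbb E_\pm\sum_{i\le n}r(x_i)\le n\rho(0)+D\pm t\,\mathbb E_\pm Z.$$

Since $|W|\le P_0$ entrywise, the one-step KL divergence between $P_t$ and $P_{-t}$ is at most $8t^2$ for $t\le1/2$. By Pinsker's inequality, the trajectory laws are within $2t\sqrt n$ in total variation. The two regrets therefore sum to at least

$$nt(\kappa-4Dt\sqrt n)-2D.$$

Taking $t=\kappa/(8D\sqrt n)$ gives $\Omega(\sqrt n)$. ∎

*Proof of part 2.* Consider an episode of Algorithm 2 in which the true kernel $P$ lies in $\mathcal C(z)$. Write $\epsilon=\epsilon(z)$.

Apply Lemma A.1 with the rows at $y$ set to zero. The travel stage lasts at most $C$ steps in expectation under $P$, and each step has $\Delta_P\le D+1$.

For the second stage, stationarity gives $\sum_a\mu_0(y,a)=\lambda(y)+\sum_x\mu_0(x)K_{P_0}(y|x)$. Hence

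$$\mu_0=\sum_y\lambda(y)G^\pi_{P_0}(y,\cdot).$$

Row $x$ of $K_{P_0}$ has mass at most $\gamma(1-\eta(x))$, so

$$|\lambda|:=\sum_y\lambda(y)\ge\max\{\epsilon/2,1/T\}\ge(\epsilon/2)^{3/4}T^{-1/4}.$$

By Lemmas A.1 and D.2, the expected sum of $\Delta_P$ over this stage is at most $C\langle\mu_0,\Delta_P\rangle/|\lambda|\le CT^{1/4}$.

Lemma A.2 now gives

$$\mathbb E\sum_{t\le\tau}\Delta_P(x_t)\le CMT^{1/4}+D+1.$$

By (2), the regret (1) exceeds the left side by at most $2D$. Lemma B.1 transfers the bound to $\bar{\mathfrak R}$. ∎

## E Proof of Theorem 5.5

### E.1 Construction

Let $\Theta=\{(1,u,v,p_1,p_2):|u|\le v\le p_i\le1\text{ for }i=1,2\}$, and put $p_3=1$. The states form two binary trees of depth three, indexed by $\sigma=\pm1$. A node is a string of at most three signs. Let $\chi$ be the product of the signs at a leaf, and zero at other nodes. The agent starts at the root of tree $+1$.

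- **Walk**, at depth $i-1$ for $i=1,2,3$, moves to child $\pm$ with probability $(p_i\pm u)/4$. It moves to the parent, if there is one, with probability $v/4$, and otherwise stays. At a leaf it moves to the parent. The reward is $1/2+\beta\sigma\chi$, where $\beta=1/100$.
- **Jump to $y$**, available for each state $y$, moves to $y$ and has reward zero.

The diameter is $1$.

Suppose $v>0$ and put $\delta_i=u/p_i$. By detailed balance, the walk has the following unnormalized stationary weights at depths $0$ to $3$, where $b_i$ is the node's $i$-th sign:

$$\frac{v^2}{p_1p_2},\qquad\frac v{p_2}(1+b_1\delta_1),\qquad\prod_{i\le2}(1+b_i\delta_i),\qquad\frac14\prod_{i\le3}(1+b_i\delta_i).$$

Their total $Z$ lies in $[6,9]$. The stationary mean of $\chi$ is

$$g=\frac{2u^3}{Zp_1p_2}.$$

The following table describes a walk run from a node until it reaches the node's parent.

| Starting depth | Expected duration | Absolute expected sum of $\chi$ |
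|---|---|---|
| 3 | $1$ | $1$ |
| 2 | $6/v$ | $2\lvert u\rvert/v$ |
| 1 | $4/v+12p_2/v^2$ | $4u^2/v^2$ |

The expected sums of $\chi-g$ are thus at most $2$, $4$ and $10$ in absolute value. Let $f$ be the expected sum of $\chi-g$ until the root is reached. Then $|f|\le16$ and $f-Pf=\chi-g$ for the walk. If $v=0$, the same holds with $g=0$ and $f=\chi$.

Put $h=\beta\sigma f$. Then $r+Ph-h$ equals $1/2+\beta\sigma g$ for a walk step and lies in $[-0.32,0.32]$ for a jump. Hence $\rho_P=1/2+\beta|g|$. Up to an additive $O(1)$, the regret is the expected total of these charges:

- zero for a walk step with $\sigma u\ge0$;
- $2\beta|g|$ for any other walk step;
- between $0.18$ and $1$ for a jump.

### E.2 Matching bounds

**Lower bound.** Put $R=n^{1/8}$ and $(v,p_1,p_2)=(R^{-4},R^{-3},R^{-2})$. Under $u=0$, let $J$ be the expected number of jumps and $N_i$ the expected number of walk steps from depth $i$.

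If $J\ge R$, the regret at $u=0$ is $\Omega(R)$. Otherwise, compare entries and exits for the states of depth $0$, and for those of depth at most $1$:

$$N_0p_1/2\le1+J+N_1v/4,\qquad N_1p_2/2\le1+J+nv/4.$$

So $N_1=O(R^6)$ and $N_0=O(R^5)$. For $c\le1/2$, the KL divergence from the trajectory law at $u=0$ to that at $u=\pm cv$ is at most

$$c^2v^2(N_0/p_1+N_1/p_2+n)=O(c^2).$$

Fix $c$ small enough that both total variation distances are at most $1/10$.

Under $u=0$, for some $\sigma$, at least $n/2$ steps in expectation are not walk steps in tree $\sigma$. Under $u=\sigma cv$ there are at least $0.4n$ such steps in expectation, and each is charged at least $2\beta|g|$. The regret is $\Omega(nR^{-7})=\Omega(R)$.

**Upper bound.** Walk in tree $+1$. The signs of the downward moves from depth $i-1$ are independent with mean $\delta_i$. If, for some $i$ and $k\ge1$, the first $k$ of them sum to at most $-2\sqrt{k\log n}$, jump to tree $-1$ and walk there forever.

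If $u\ge0$, Hoeffding's inequality bounds the probability of jumping by $3/n$, so the regret is $O(1)$.

If $u<0$, test $i$ succeeds within $\lceil16\delta_i^{-2}\log n\rceil$ moves, except with probability $n^{-2}$. Use the table, together with the fact that the walk reaches depth $2$ from a smaller depth in expected time $O(1/v)$. The expected time for $k$ downward moves is then

$$O(kp_2/v^2),\qquad O(k/v),\qquad O(k+1/v)$$

for $i=1,2,3$ respectively. Put $y_i=v/p_i$. Since $|u|\le v$ and $|g|\le v$, the regret is

$$O\Big(1+\log n\cdot\min\Big\{\frac1{y_1},\ \frac{y_1}{y_2},\ \frac{y_1y_2}v,\ nvy_1y_2\Big\}\Big).$$

The first three terms come from the tests, and the last from $n|g|$. Their geometric mean with weights $\frac12,\frac14,\frac18,\frac18$ is $n^{1/8}$. ∎

## F Proof of Supporting Lemmas

### F.1 Proof of Lemma A.1

Let $\kappa_0(x)=1-\gamma(1-\eta(x))\ge\eta(x)$. The *defect* of an admissible row, meaning one minus its mass, lies in $[\kappa_0(x),10S\kappa_0(x)]$. So the entries and defects of $K$ and $K'$ agree within a factor $10S$. Setting the same rows to zero in both preserves this.

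Fix $\pi$ and regard $K$ as a matrix on $\mathcal S$ with defects $\kappa(y)$. In the standard basis, row $y$ of $I-K$ is

$$\kappa(y)\mathbf e_y+\sum_{y'}K(y'|y)(\mathbf e_y-\mathbf e_{y'}).$$

By multilinearity, $\det(I-K)$ and the entries of $\operatorname{adj}(I-K)$ are polynomials of degree at most $S$ in the entries and defects. Their coefficients are determinants or adjugate entries of matrices $I-F$, where $F$ is substochastic with entries in $\{0,1\}$.

These coefficients are nonnegative, because $\det(I-tF)>0$ and $(I-tF)^{-1}\ge0$ for $0\le t<1$. Hence the numerator and denominator of $(I-K)^{-1}=\operatorname{adj}(I-K)/\det(I-K)$ each change by a factor at most $(10S)^S$. ∎

### F.2 Proof of Lemma A.2

For each $x$, draw in advance its successive next states and independent uniform variables $\xi_{x,i}$ on $[0,1]$. On the $i$-th visit to $x$, a common edge rings the alarm if $\xi_{x,i}\le\eta(x)$.

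**Confidence.** For the mean $\hat p$ of $n$ Bernoulli$(p)$ samples, the Chernoff bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give

$$\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\Lambda/n}\big)\le2e^{-\Lambda}.$$

An episode can begin with $N(x)=n$ only if $\tau>n$, an independent event of probability $\gamma^n$. So some view excludes $P$ with probability at most $2S^2ATe^{-\Lambda}=1/(2T)$.

**Number of episodes.** Let $n_0=\lceil T\Lambda\rceil$. Then $1+\log n_0\le2\Lambda$ and $\Pr(\tau>n_0)\le e^{-\Lambda}$. On $\{\tau\le n_0\}$ we count three types of alarm. Counts $N(x)$ refer to the start of the episode.

1. *A rare edge.* It has been traversed at most $4\Lambda$ times before. There are at most $S^2A(4\Lambda+1)$ such alarms.
2. *A common edge, on a visit $i>2N(x)$.* Here $N(x)\ge1$ and the count has doubled. There are at most $SA\log_2n_0\le3SA\Lambda$ such alarms.
3. *A common edge, on a visit $i\le2N(x)$.* Then $\xi_{x,i}\le2\Lambda/i$. The number of pairs $(x,i)$ with this property and $i\le n_0$ is a sum of independent indicators with mean at most $4SA\Lambda^2$. It exceeds $8SA\Lambda^2+\Lambda$ with probability at most $e^{-\Lambda}$.

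Since $\Lambda\ge2$, these counts total at most $M-1$. The failure probabilities total at most $1/T$. ∎

### F.3 Proof of Lemma A.3

**A common lower bound on likelihoods.** Consider histories $\omega=(x_1,\dots,x_t)$ that start at $s$ and whose edges $e_1,\dots,e_{t-1}$ are all common. Put $L_P(\omega)=\prod_{j<t}P(e_j)$. This is positive and log-concave in $P\in\mathcal K(z)$.

Let $P^1,\dots,P^m$ be the vertices of $\mathcal K(z)$. A vertex is determined by which coordinate bounds are tight, so $m\le3^{S^2A}$. Define the harmonic mean

$$L(\omega)=\Big(\frac1m\sum_iL_{P^i}(\omega)^{-1}\Big)^{-1}.$$

A concave function on a polytope is minimized at a vertex. Hence

$$L_P(\omega)\ge\min_iL_{P^i}(\omega)\ge L(\omega)/m\qquad(P\in\mathcal K(z)). \tag{5}$$

**One-step ratios.** Let $\omega$ end at $x$, and let $e$ be a common edge from $x$. Appending $e$ multiplies $L(\omega)$ by

$$k_\omega(e)=\Big(\sum_i\lambda_i/P^i(e)\Big)^{-1},\qquad\lambda_i\propto L_{P^i}(\omega)^{-1},\quad\sum_i\lambda_i=1.$$

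Set $k_\omega(e)=0$ on rare edges.

A random variable $Y\in[a,b]\subset(0,\infty)$ satisfies $Y+ab/Y\le a+b$. This gives the inequality of Shisha and Mond (1967):

$$0\le\mathbb EY-\frac1{\mathbb E[1/Y]}\le a+b-ab\,\mathbb E[1/Y]-\frac1{\mathbb E[1/Y]}\le(\sqrt b-\sqrt a)^2 .$$

Let $\bar P=\sum_i\lambda_iP^i\in\mathcal K(z)$. On common edges it follows that

$$\bar P(e)-4\eta(x)\le k_\omega(e)\le\bar P(e).$$

Each rare edge has $\bar P(e)\le9\eta(x)$, so $k_\omega$ has mass in $[1-9S\eta(x),1]$. On common edges, $k_\omega(e)$ lies between the smallest and largest $P^i(e)$. Thus the row $K_\omega=\gamma(1-\eta(x))k_\omega$ is admissible.

**Extracting a policy.** Let $\mathfrak A(\omega)$ be the product of the algorithm's action probabilities along $\omega$. Define

$$\nu(\omega)=\mathfrak A(\omega)L(\omega)\prod_{j<t}\gamma(1-\eta(x_j)),\qquad\nu(x)=\sum_{\omega\text{ ending at }x}\nu(\omega).$$

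Histories of length $t$ have total mass at most $\gamma^{t-1}$, so the sums are finite. Let $K(\cdot|x)$ be the $\nu$-average of $K_\omega$ over histories ending at $x$, and use the row of $K_Q$ if $\nu(x)=0$. Then $K$ is admissible, and

$$\sum_a\nu(y,a)=\mathbf 1\{y=s\}+\sum_x\nu(x)K(y|x)\qquad(y\in\mathcal S).$$

These equations put $\nu$ in the convex hull of the vectors $G_K^\pi(s,\cdot)$. To see this, take any $f:\mathcal X\to\mathbb R$ and let $J$ solve $J(y)=\min_a[f(y,a)+KJ(y,a)]$. Then

$$\langle\nu,f\rangle\ge J(s)=\min_\pi\langle G_K^\pi(s,\cdot),f\rangle,$$

so no hyperplane separates $\nu$ from the hull.

There are $A^S$ policies, so some $\pi$ has coefficient at least $A^{-S}$. By Lemma A.1,

$$\nu(x)\ge A^{-S}(10S)^{-2S}G_P^\pi(s,x)\qquad(x\in\mathcal X,\ P\in\mathcal K(z)). \tag{6}$$

**Continuations.** Let $\mathfrak A_\omega$ act as $\mathfrak A$ would after the past $\omega$. Let $\mathfrak A_x$ draw a history $\omega$ ending at $x$ with probability $\nu(\omega)/\nu(x)$ and then run $\mathfrak A_\omega$. It is arbitrary if $\nu(x)=0$. Neither $\pi$ nor $\mathfrak A_x$ depends on $P$.

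Run $\mathfrak A$ under $P$, together with alarms that it does not observe. By (5), the probability of seeing $\omega$ before any alarm and within the horizon is at least $\nu(\omega)/m$. Splitting (1) at the first alarm gives

$$\mathrm{Reg}(P,\mathfrak A,s)\ge\frac1m\sum_x\nu(x)\Big[c_P(x)+\sum_{s'}\gamma P(s'|x)\,q(x,s')\,\mathrm{Reg}(P,\mathfrak A_x,s')\Big].$$

Substituting (6) proves the lemma. ∎

### F.4 Proof of Lemma B.1

Fix $P$ and an algorithm, and let $F(k)=k\rho_P(s_1)-\mathbb E\sum_{t\le k}r(x_t)$. The process $\rho_P(s_t)$ is a supermartingale, so bounded bias gives

$$-H\le F(l)-F(k)\le l-k\qquad(0\le k\le l).$$

In particular $F\ge-H$. An optimal $N$-step algorithm has $F(k)\le2H$ for $k\le N$. Letting $N\to\infty$ shows that

$$T\rho_P(s_1)-V_P(s_1)=\inf_{\mathfrak A}\mathbb EF(\tau)\in[-H,2H].$$

Hence $\mathbb EF(\tau)-2H\le\mathrm{Reg}\le\mathbb EF(\tau)+H$.

For $T=n$, we have $\Pr(\tau\ge n)\ge1/3$, so $\mathbb EF(\tau)+H\ge F(n)/3$. This gives the first inequality.

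For the second, use $F(\tau)\le F(n)+H+(\tau-n)^+$ and $\mathbb E(\tau-n)^+=T\gamma^n\le1$. ∎

### F.5 Proof of Lemma D.1

The support of $P_t$ is constant on an open segment, and therefore so are the recurrent classes. There are at most $SA^S$ of them. By Cramer's rule, class $i$ has a stationary law $\mu^i_t$ and a gain $\rho^i(t)$ that are smooth ratios of polynomials of degree at most $S$. We have $\rho=\max_i\rho^i$. Two distinct gain functions agree at no more than $2S$ points, which gives the intervals.

If class $i$ is optimal at $t$, then $\Delta_t$ vanishes on it. Averaging (2) under $\mu^i_{t'}$ gives

$$\rho^i(t')-\rho^i(t)=(t'-t)\langle\mu^i_{t'},Wh_t\rangle .$$

Thus $(\rho^i)'(t)=\langle\mu^i_t,Wh_t\rangle$. The function $\rho-\rho^i\ge0$ vanishes at $t$, so its derivative there is zero whenever it exists. ∎

### F.6 Proof of Lemma D.2

Write $\epsilon=\epsilon(z)\le1$ and $W=P-P_0$. The kernel $P_t$ lies in $\operatorname{ri}\mathcal C(z)$ for $t\in[0,1)$ and for slightly negative $t$. Since there is no kink, $\rho$ is differentiable on $[0,1)$.

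**An identity.** Take $t,t'\in[0,1]$ and $\mu$ optimal for $P_t$. Put $g=h_{t'}-h_t$ and $b=\langle\mu,\Delta_{t'}\rangle\ge0$. On the support of $\mu$, (2) gives

$$g-P_tg=\Delta_{t'}+(t'-t)Wh_{t'}-\big(\rho(t')-\rho(t)\big). \tag{7}$$

The left side has $\mu$-mean zero, so

$$b=\rho(t')-\rho(t)-(t'-t)\langle\mu,Wh_{t'}\rangle. \tag{8}$$

Since $b\ge0$ and $t,t'$ can be exchanged, $\rho$ is $D$-Lipschitz on $[0,1]$.

**A variance bound.** Now let $t<1$, so that $\langle\mu,\eta\rangle\le\epsilon$. As $P_0,P_t,P\in\mathcal K(z)$,

$$|W(e)|\le4\sqrt{\eta(x)P_t(e)}+8\eta(x).$$

For $f:\mathcal S\to[-D,D]$, define

$$\mathcal E(f)=\sum_{s,a,s'}\mu(s,a)P_t(s'|s,a)\big(f(s')-f(s)\big)^2.$$

The rows of $W$ sum to zero, so Cauchy–Schwarz gives

$$\langle\mu,|Wf|\rangle\le C\big(\sqrt{\epsilon\,\mathcal E(f)}+\epsilon\big)\le C\sqrt\epsilon. \tag{9}$$

By (7), (8) and (9), $\langle\mu,|g-P_tg|\rangle\le2b+C\sqrt\epsilon$. Stationarity then gives

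$$\mathcal E(g)=2\langle\mu,g\,(g-P_tg)\rangle\le C(b+\sqrt\epsilon).$$

Using (9) again, $|\langle\mu,Wg\rangle|\le C(\sqrt{\epsilon b}+\epsilon^{3/4})$. Combine this with (8) and $\rho'(t)=\langle\mu,Wh_t\rangle$ to obtain

$$\big|\rho(t')-\rho(t)-(t'-t)\rho'(t)-b\big|\le C|t'-t|\big(\sqrt{\epsilon b}+\epsilon^{3/4}\big). \tag{10}$$

**Variation of the slope.** Suppose distinct $t,t'\in[0,1)$ share an optimal class. Choosing $\mu$ on that class gives $b=0$, also with $t$ and $t'$ exchanged. By (10), both $\rho'(t)$ and $\rho'(t')$ are within $C\epsilon^{3/4}$ of the slope of the chord joining these two points.

Chaining over the intervals of Lemma D.1 gives $|\rho'(t)-\rho'(0)|\le C\epsilon^{3/4}$ on $[0,1)$. By continuity at $1$,

$$|\rho(1)-\rho(0)-\rho'(0)|\le C\epsilon^{3/4}.$$

Finally, apply (10) with $t=0$, $t'=1$ and $\mu=\mu_0$. It gives $b\le C(\sqrt{\epsilon b}+\epsilon^{3/4})$, and hence $b\le C\epsilon^{3/4}$. ∎
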